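# Sampling-Based Motion Planning with Euclidean Neighbors: Scaling Limits in the Regular Driftless Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality proofs for nonholonomic roadmap planners select neighbors with a sub-Riemannian ball or box, whereas implementations often use the Euclidean distance. We determine what the Differential Probabilistic RoadMap algorithm computes in the latter case. We treat smooth, regular, bracket-generating driftless systems, with uniform sampling and exact optimal steering. Let $D$ be the Hausdorff dimension of the system. For arc length cost and a vanishing radius $r_n$, under a clearance assumption, the algorithm is asymptotically optimal if and only if $r_n n^{1/D}\to\infty$. Smaller radii, down to that of PRM\*, fall into phases indexed by the Lie bracket flag, and in each phase the cost diverges at an explicit rate. Under a clearance assumption on the limit problem, the rescaled cost and the returned paths converge in phase $j$ to the value and the minimizers of a different planning problem, in which brackets of length up to $j$ are available as controls. Away from the phase boundaries, its objective is a positionally weighted Euclidean length, whichever norm defined the original cost.

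## I. Introduction

A roadmap planner makes two local decisions: which pairs of samples to connect, and how to connect them. In the geometric planners PRM\* [2] and FMT\* [3], both decisions are Euclidean. Schmerling, Janson and Pavone [1] adapted these planners to driftless control-affine systems by changing both. Their algorithms DPRM\* and DFMT\* take neighbors from a box in privileged coordinates and join them by optimal trajectories.

The second change is needed for feasibility. The first is often omitted: Varricchio et al. [5] list the Euclidean distance among the most common choices for neighbor search, and note that it can slow convergence. This paper asks what DPRM\* converges to when it keeps its optimal steering but uses Euclidean neighbors.

Earlier analyses cover neighborhoods that contain a sufficiently large ball of the cost metric. Karaman and Frazzoli [4] introduced boxes for this purpose, and Lukyanenko and Soudbakhsh [6] treat more general metric spaces. It follows from [1] that a Euclidean radius $C(\log n/n)^{1/D}$ suffices. Solovey and Kleinbort [7] identified the critical radius for geometric planning. To our knowledge, neither a necessary radius nor a limit below it was known for Euclidean neighbors with nonholonomic steering.

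Our tools come from first-passage percolation on Poisson points [8]. Hwang, Damelin and Hero [9] obtained a conformally weighted limit metric for power-weighted paths on Riemannian manifolds. Benjamini and Tessera [10] proved a shape theorem on nilpotent Cayley graphs, and we borrow their strategy of concentration around an averaged distance. We also use a block argument in the style of Kesten [11]. In those works the limit has the same admissible directions as the underlying geometry. Here the admissible directions change.

*Statement of Contributions:* We consider regular driftless systems of dimension $q$, with bracket flag $\mathcal L^1\subset\dots\subset\mathcal L^s$ and $s\ge2$. There are three results.

1. We find exponents $D=D_1>D_2>\dots>D_s=q$ that divide the radii, from the PRM\* radius up to order $n^{-1/D}$, into phases. We determine the exact order of the returned cost in each. At the PRM\* radius it is $n^{(s-1)/(sq)}$ up to an explicit logarithmic factor, so adding samples makes the solution worse.
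2. For $n^{-1/D_{j+1}}\ll r_n\ll n^{-1/D_j}$ in this range, and under a clearance assumption, we show that the planner asymptotically minimizes a weighted Euclidean length among curves tangent to $\mathcal L^j$. For $j\ge2$ its limit paths can be infeasible for the robot. We also obtain limits at the boundaries between phases.
3. For arc length cost, under clearance, we show that a vanishing radius gives asymptotic optimality exactly when $r_n\gg n^{-1/D}$. Equivalently, a typical sample needs many more than $n^{1-q/D}$ Euclidean neighbors.

*Organization:* Section II collects background material and Section III states the problem. Section IV analyzes the graph seen near one configuration, and Section V transfers the analysis to the roadmap. Section VI proves the main theorems. Section VII gives examples and Section VIII concludes. Four technical lemmas are proved in the Appendix.

## II. Background Material

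Let $\mathcal M\subset\mathbb R^q$ be open and connected. Some coordinates may be periodic, since Euclidean differences are only used locally. Consider

$$\dot x=\sum_{i=1}^m g_i(x)u_i,$$

where the $g_i$ are smooth and pointwise independent. We write $\|\cdot\|$ for the Euclidean norm and $\mu$ for Lebesgue measure.

### A. Cost and the Bracket Flag

Let $\mathcal L^j$ be spanned by the brackets of the $g_i$ of length at most $j$. We assume that each $\mathcal L^j$ has constant rank $q_j$, and that $q_1<\dots<q_s=q$ with $s\ge2$. The weight $w_i$ equals $j$ when $q_{j-1}<i\le q_j$, where $q_0=0$. Put $D=\sum_i w_i$.

An *$\mathcal L^j$-path* is a Lipschitz curve tangent to $\mathcal L^j$ almost everywhere. The trajectories of the system are the $\mathcal L^1$-paths. Their cost is $\int F(x,\dot x)\,dt$, where $F$ is a continuous field of norms on $\mathcal L^1$. Arc length, the cost used in [1], is $F(x,v)=\|v\|$. Let $d(x,y)$ be the infimal cost of a trajectory from $x$ to $y$.

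### B. Ball-Box Estimates and the Tangent Group

Near any point, choose a smooth Euclidean-orthonormal frame $Y_1,\dots,Y_q$ whose first $q_j$ fields span $\mathcal L^j$ for every $j$. Set

$$E_x(a)=\exp\Big(\sum_i a_iY_i\Big)(x),\qquad \delta_t a=(t^{w_i}a_i)_i .$$

The differential of $E_x$ at $0$ is orthogonal. The ball-box theorem [12], [13], [14] places the $d$-ball of radius $t\le t_0$ about $x$ between $E_x(\delta_{t/C}[-1,1]^q)$ and $E_x(\delta_{Ct}[-1,1]^q)$, locally uniformly in $x$. Hence, uniformly on compact sets,

$$c\|x-y\|\le d(x,y)\le C\|x-y\|^{1/s},\tag{1}$$

$$\mu\{y:\|y-x\|\le a,\ d(x,y)\le b\}\asymp\prod_i\min(a,b^{w_i})\qquad(a>0,\ 0<b\le t_0).\tag{2}$$

We also need the nilpotent approximation with a moving base point.

**Theorem II.1 (Tangent group [12], [13], [15]).** *For each $x_0$ there is a Carnot group $G$, with exponential coordinates $\mathbb R^q$ and dilations $\delta_t$, with the following property. Let $\hat d$ be the left-invariant distance induced by $F(x_0,\cdot)$ on its first layer. If $x_n\to x_0$ and $t_n\to0$, then*

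$$t_n^{-1}d\big(E_{x_n}(\delta_{t_n}a),E_{x_n}(\delta_{t_n}b)\big)\to\hat d(a,b)$$

*uniformly for $a,b$ in compact sets.*

To obtain this form of the theorem, pull back the fields $t_n^{w_i}Y_i$ by $E_{x_n}\circ\delta_{t_n}$. Since $[\mathcal L^a,\mathcal L^b]\subset\mathcal L^{a+b}$, their structure functions converge smoothly to the structure constants of $G$. In exponential coordinates, the structure functions determine the coframe through a linear differential equation along rays. The fields therefore converge smoothly to the left-invariant frame of $G$. Convergence of the fields and norms, with a complete bracket-generating limit, implies convergence of the distances on compact sets [15, Theorem 1.4(iv)].

### C. Poisson Processes

We use two facts from [16]. The *Mecke formula* evaluates an expected sum over tuples of distinct Poisson points as an integral against the intensity. The *Poincaré inequality*, combined with that formula, gives

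$$\operatorname{Var}f(\Pi)\le\mathbb E\sum_{z\in\Pi}\big(f(\Pi\setminus\{z\})-f(\Pi)\big)^2\tag{3}$$

for every square-integrable function $f$ of a Poisson process $\Pi$. "With high probability" (w.h.p.) means with probability tending to one.

## III. Problem Formulation

Let $\Omega$ be open and connected, with compact closure $\mathcal M_{\rm free}\subset\mathcal M$. Let $\mathcal M_{\rm goal}\subset\Omega$ be open and nonempty, and let $x_{\rm init}\in\Omega\setminus\operatorname{cl}\mathcal M_{\rm goal}$.

> **Euclidean DPRM\*.** The vertices are $x_{\rm init}$ and $n$ independent uniform samples from $\mathcal M_{\rm free}$. Join vertices $x,y$ with $\|x-y\|\le r_n$ by a trajectory of cost $d(x,y)$, chosen by a fixed rule, and keep the edge if it lies in $\mathcal M_{\rm free}$. Return a cheapest path from $x_{\rm init}$ to a vertex in $\mathcal M_{\rm goal}$.

Denote the returned cost by $c_n$, with $c_n=\infty$ on failure. We always assume $r_n\to0$. For large $n$ the connecting trajectories then exist, and by (1) they have diameter $O(r_n^{1/s})$.

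*1) Assumption on the radius:* Let $\nu_n=n/\mu(\mathcal M_{\rm free})$, and let $\zeta_q$ be the volume of the unit ball. For the scaling limit we assume

$$\liminf_{n\to\infty}\frac{\nu_n\zeta_q(r_n/2)^q}{\log n}>\frac1q .\tag{R}$$

This holds for the PRM\* radius $\gamma(\log n/n)^{1/q}$ with the constant of [2], and for all larger radii.

*2) Phases:* Define

$$Q_j=\sum_{w_i>j}w_i,\qquad D_j=q_j+\frac{Q_j}{j}=\sum_i\max\Big(1,\frac{w_i}{j}\Big).$$

Then $D=D_1>\dots>D_s=q$. For $1\le j<s$ and $0\le\kappa<\infty$, we say that $(r_n)$ is in *phase $(j,\kappa)$* if

$$\nu_nr_n^{D_{j+1}}\to\infty,\qquad\big(\nu_nr_n^{D_j}\big)^{j/Q_j}\to\kappa .$$

Thus $\kappa=0$ means $n^{-1/D_{j+1}}\ll r_n\ll n^{-1/D_j}$, and $\kappa>0$ is the upper boundary of this range. Every sequence satisfying (R) and $r_n=O(n^{-1/D})$ has a subsequence in some phase.

The cost of a useful edge will turn out to be of order

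$$\lambda_n=(\nu_nr_n^{q_j})^{-1/Q_j}.$$

In terms of $\lambda_n$, the phase conditions read

$$\lambda_n^{j+1}/r_n\to0,\qquad r_n/\lambda_n^j\to\kappa.\tag{4}$$

In particular $\lambda_n\to0$. Also $r_n\log n\to0$, since $r_n=O(n^{-1/D_j})$.

## IV. The Local Model

In Sections IV and V we assume (R), fix a phase, and often omit the index $n$ from $r,\lambda,\nu$. Let $\Pi_n$ be a Poisson process on $\mathcal M$ of constant intensity $(1+o(1))\nu_n$. Put

$$\eta_n(x,y)=\|x-y\|/r,\qquad d_n=d/\lambda,\qquad\rho_n=\max(\eta_n,d_n).$$

Let $B_n(x,L)$ denote the closed $\rho_n$-ball, and set $\omega=q_j+Q_j$.

Let $\sigma_i=r$ if $w_i\le j$, and $\sigma_i=\lambda^{w_i}$ otherwise. Then $\nu\prod_i\sigma_i=1$. We view the samples through the charts

$$\Psi_{n,x}(h)=E_x(\sigma_1h_1,\dots,\sigma_qh_q).$$

Fix $x_0$, with tangent group $G$. By (4), $\operatorname{diag}(\sigma_i/\lambda^{w_i})$ converges to a diagonal matrix $\iota$. Its entries are $0$, $\kappa$ and $1$ for weights below, equal to and above $j$. The image of $\iota$ is a subgroup of $G$.

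Let $H=\mathbb R^q$ be the direct product of the additive group $\ker\iota$ with this subgroup, the latter parametrized by $\iota$. Then $\iota:H\to G$ is a homomorphism. So is the projection $\pi:H\to\mathbb R^{q_j}$ onto the first $q_j$ coordinates, because brackets within the image of $\iota$ have weight above $j$. On $H$ define

$$\eta_\infty(g,h)=\|\pi g-\pi h\|,\qquad d_\infty(g,h)=\hat d(\iota g,\iota h),\qquad\rho_\infty=\max(\eta_\infty,d_\infty).$$

These functions and Lebesgue measure are left-invariant, and $\rho_\infty$ is a metric with compact balls $B_\infty(h,L)$. Let $\Pi_\infty$ be a unit-intensity Poisson process on $H$.

For a car with $\kappa=0$, for instance, $H$ is the abelian group $\mathbb R^2\times\mathbb R$. An edge may move at most one unit in the plane, and its cost is proportional to the square root of its vertical displacement.

**Lemma IV.1 (Local convergence).** *Let $x_n\to x_0$ and $\Psi_n=\Psi_{n,x_n}$. Uniformly on compact sets,*

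$$\frac{\Psi_n(h)-x_n}{r}\to\sum_{i\le q_j}h_iY_i(x_0),$$

*and the pullbacks of $\eta_n,d_n$ converge to $\eta_\infty,d_\infty$. For fixed $L$, the balls $B_n(x_n,L)$ eventually lie in the images of one compact set. On any fixed compact set, $\Psi_n^{-1}(\Pi_n)$ can be coupled to agree w.h.p. with $\Pi_\infty$.*

**Lemma IV.2 (Volumes).** *Let $\mathcal K\subset\mathcal M$ be compact. The following hold uniformly for $x\in\mathcal K$ and large $n$.*

*(a) For all $a,b>0$, we have $\nu\mu\{y\in\mathcal K:\eta_n(x,y)\le a,\ d_n(x,y)\le b\}\le Ca^{q_j}b^{Q_j}$.*

*(b) For $L\ge1$ and $n\ge n_0(L)$, we have $\nu\mu(B_n(x,L))\ge cL^\omega$, with $c$ independent of $L$.*

*(c) Fix $\theta\in(0,1)$, and let $R_n(x)=\min\{d_n(x,z):z\in\Pi_n,\ \eta_n(x,z)\le\theta\}$, where $\min\emptyset=\infty$. Then $\mathbb P(t<R_n(x)<\infty)\le e^{-ct}$ for $t\ge1$.*

*In $H$, the set $\{h:\eta_\infty(0,h)\le a,\ d_\infty(0,h)\le b\}$ has volume at most $Ca^{q_j}b^{Q_j}$. Its volume is at least $ca^{q_j}b^{Q_j}$ when $b\ge\max(a,1/16)$.*

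For $n\le\infty$, a *chain* is a sequence $z_0,\dots,z_K$ of points of $\Pi_n$ with $\eta_n(z_{i-1},z_i)\le1$. Its *rescaled cost* is $\mathcal C=\sum_i d_n(z_{i-1},z_i)$. It is *simple* if its points are distinct. Erasing loops makes a chain simple without increasing $\mathcal C$.

**Lemma IV.3 (Number of steps).** *Let $\mathcal K\subset\mathcal M$ be compact. There is $\beta$ such that w.h.p. every simple chain in $\mathcal K$ satisfies*

$$K\le\beta\mathcal C+2\log n .$$

*In $H$ there are a constant $\beta$ and a random variable $Z\ge1$, with $\mathbb EZ\le2$, such that every simple chain of $\Pi_\infty\cup\{0\}$ starting at $0$ satisfies $K\le\beta\mathcal C+\log Z$.*

A *link* between arbitrary points $x,y$ is a chain with $\eta_n(x,z_0)\le\frac12$ and $\eta_n(z_K,y)\le\frac12$. Its rescaled cost is $d_n(x,z_0)+\mathcal C+d_n(z_K,y)$. Links from $x$ to $y$ and from $y$ to $y'$ concatenate to a link from $x$ to $y'$, at no more than the sum of their costs.

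Let $T(g,h)$ be the infimal cost of a link from $g$ to $h$ in $H$. It is symmetric and satisfies the triangle inequality.

**Lemma IV.4 (Passage costs).**

*(a) For every $k\ge1$, $\ (\mathbb E\,T(g,h)^k)^{1/k}\le C_k(1+\rho_\infty(g,h))$.*

*(b) There is an almost surely finite $W$ such that $T(g,h)\le W(1+\rho_\infty(g,h))\log L$ for all $L\ge3$ and $g,h\in B_\infty(0,L)$.*

*(c) For fixed $g,h$, an optimal link exists almost surely, and $\operatorname{Var}T(g,h)\le C(1+\rho_\infty(g,h))^{5/4}$.*

By (4), only the coordinates $\pi h$ produce Euclidean motion on the scale $r$. We therefore leave the other coordinates free, and define

$$\bar T(v)=\inf\{\mathbb E\,T(0,h):\pi h=v\},\qquad v\in\mathbb R^{q_j}.$$

We identify $v$ with $\sum_i v_iY_i(x_0)\in\mathcal L^j(x_0)$.

**Theorem IV.5 (The effective norm).** *The limit $N_{x_0}(v)=\lim_{L\to\infty}\bar T(Lv)/L$ exists and is a norm. It has the following properties.*

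*(a) Suppose $p\cdot v\le N_{x_0}(v)$ for all $v$, and let $\varepsilon>0$. With probability tending to one as $L\to\infty$, every chain in $B_\infty(0,L)$ satisfies $p\cdot(\pi z_K-\pi z_0)\le\mathcal C+\varepsilon L$.*

*(b) If $\kappa=0$, then $N_{x_0}$ is a positive multiple of the Euclidean norm.*

*(c) If $j=1$, $\kappa>0$ and $F(x_0,\cdot)$ has a strictly convex unit ball, then $N_{x_0}(v)>\kappa F(x_0,v)$ for all $v\ne0$.*

*Proof.* Left invariance and the properties of $T$ make $\bar T$ even and subadditive. Lemma IV.4(a) gives $\bar T(v)\le C(1+\|v\|)$. A link from $0$ to $h$ has at least $\|\pi h\|$ points, so Lemma IV.3 gives $\bar T(v)\ge(\|v\|-1)/\beta$. By Fekete's lemma the limit exists, and it is a norm with $N_{x_0}\le\bar T$.

(a) Put $\alpha=1/(4\omega)$ and take a maximal $L^{1-\alpha}$-separated subset of $B_\infty(0,L)$. By Lemma IV.2 it has $O(L^{1/4})$ points. For each pair $g,h$ in it, Lemma IV.4(c) and Chebyshev's inequality show that

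$$T(g,h)\ge\mathbb E\,T(g,h)-\varepsilon L/2\ge p\cdot(\pi h-\pi g)-\varepsilon L/2$$

except with probability $O(L^{-3/4})$. This therefore holds for all pairs except with probability $O(L^{-1/4})$.

Given a chain, choose $g,h$ in the subset within distance $L^{1-\alpha}$ of $z_0,z_K$. Since $T(z_0,z_K)\le\mathcal C$, Lemma IV.4(b) gives $T(g,h)\le\mathcal C+4WL^{1-\alpha}\log L$. Replacing $g,h$ by $z_0,z_K$ changes the linear term by at most $2\|p\|L^{1-\alpha}$. Both errors are almost surely $o(L)$.

(b) When $\kappa=0$, we have $\ker\iota=\mathbb R^{q_j}\times\{0\}$. Orthogonal maps of this factor preserve $\eta_\infty$, $d_\infty$ and the law of $\Pi_\infty$. They therefore preserve $\bar T$.

(c) Choose $p$ with $p\cdot u\le\kappa F(x_0,u)$ for all $u$, and with equality at $v$. An optimal control $u(\cdot)$ from $0$ to $\iota h$ in $G$ has $\int u=\kappa\pi h$. Hence $d_\infty(0,h)\ge p\cdot\pi h$. By strict convexity, equality forces $u(t)\in\mathbb R_{\ge0}v$ almost everywhere, which confines $h$ to a ray. The inequality is thus strict for almost every $h$.

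By dominated convergence, we can choose $b$ large and then $\varepsilon>0$ small so that

$$\int_{\|\pi h\|\le1}\exp\big(-b[d_\infty(0,h)-(1+\varepsilon)p\cdot\pi h]\big)\,dh<1 .$$

Let $Z'$ be the sum of $\exp(-b[\mathcal C-(1+\varepsilon)p\cdot\pi z_K])$ over the simple chains of $\Pi_\infty\cup\{0\}$ starting at $0$. By the Mecke formula, $\mathbb EZ'$ is a convergent geometric series. Bounding each term by $Z'$ gives

$$T(0,h)\ge(1+\varepsilon)\big(p\cdot\pi h-\|p\|/2\big)-b^{-1}\log Z'.$$

Taking expectations yields $N_{x_0}(v)\ge(1+\varepsilon)\kappa F(x_0,v)$. ∎

## V. Local Cost Bounds for the Roadmap

Lemma IV.1 describes only a bounded number of steps, whereas a solution path has about $1/r$ steps. We bridge the gap with blocks of a large fixed size. For the upper bound we string together nearly optimal blocks and average their costs. For the lower bound we show that no path can collect many exceptionally cheap blocks.

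**Theorem V.1 (Tracing $\mathcal L^j$-paths).** *Fix $x_0$, $\varepsilon>0$ and $v\in\mathbb R^{q_j}\setminus\{0\}$, and put $X=\sum_i v_iY_i$. There is an open neighborhood $U$ of $x_0$ with the following property. Let $\gamma:[0,\tau]\to U$ be an integral curve of $X$, with $\tau>0$, and let $a_n\to\gamma(0)$ be deterministic. Then there are deterministic $b_n\to\gamma(\tau)$ such that w.h.p. some link from $a_n$ to $b_n$ stays within $o(1)$ of $\gamma$ and has rescaled cost at most*

$$\tau\,(N_{x_0}(v)+\varepsilon)/r .$$

*Proof.* Choose $L$ and $h$ with $\pi h=Lv$ and $\mathbb E\,T(0,h)<L(N_{x_0}(v)+\varepsilon/2)$. For $x$ near $x_0$, write $x^+=\Psi_{n,x}(h)$.

We first build a backup link from $x$ to $x^+$. By (R) there is $\theta<\frac12$ such that a Euclidean ball of radius $\theta r$ misses $\Pi_n$ with probability at most $n^{-1/q}$. Fix an integer $M>L\|v\|/(1-2\theta)$, and put $y_i=\Psi_{n,x}(ih/M)$ for $0\le i\le M$.

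Call $x$ *served* if all $R_n(y_i)$ are finite. In that case, for large $n$, the points attaining the $R_n(y_i)$ form a link from $x$ to $x^+$. Its rescaled cost is at most $C+2\sum_iR_n(y_i)$. These assertions are uniform near $x_0$, by Lemma IV.1 and compactness.

Let $A\ge L\|v\|+2$. If $x$ is served, let $S_n(x)$ be the least rescaled cost of a link from $x$ to $x^+$ lying within Euclidean distance $Ar$ of $x$. Otherwise let $S_n(x)=0$. The backup link and Lemma IV.2(c) give $\mathbb ES_n(x)^2\le C$, with $C$ independent of $A$.

Let $\mathcal E_A$ be the event that an optimal link for $T(0,h)$ lies in $B_\infty(0,A-1)$. Almost surely all step constraints on this link are strict. If $x_n\to x_0$, the coupling of Lemma IV.1 therefore gives $S_n(x_n)\le T(0,h)+o(1)$ in probability on $\mathcal E_A$. Using the second moment bound,

$$\limsup_n\mathbb ES_n(x_n)\le\mathbb E\,T(0,h)+C\,\mathbb P(\mathcal E_A^c)^{1/2}.$$

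Fix $A$ so that the right side is below $L(N_{x_0}(v)+\varepsilon/2)$. Since the sequence $x_n$ was arbitrary, there is a neighborhood $U$ such that

$$\mathbb ES_n(x)\le L(N_{x_0}(v)+\varepsilon/2)\qquad\text{for all }x\in U\text{ and all large }n.$$

Shrink $U$ so that $X(x)\cdot X(x_0)\ge\|v\|^2/2$ on it.

Now set $x^0=a_n$ and $x^{k+1}=(x^k)^+$ for $k<k_n=\lfloor\tau/(Lr)\rfloor$, and let $b_n=x^{k_n}$. These points occur at times $kLr$ on an integral curve of

$$X+\sum_{w_i>j}\frac{\lambda^{w_i}h_i}{Lr}\,Y_i .$$

By (4) this field converges to $X$. The points therefore follow $\gamma$ to within $o(1)$, remain in $U$, and satisfy $\|x^k-x^l\|\ge c|k-l|r$.

It follows that $S_n(x^k)$ and $S_n(x^l)$ are independent once $|k-l|$ exceeds a constant. Thus $r\sum_{k<k_n}S_n(x^k)$ has variance $O(r)$ and mean at most $\tau(N_{x_0}(v)+\varepsilon/2)$. The probability that some $x^k$ is not served is $O(r^{-1}n^{-1/q})$, which tends to zero by (R). Concatenating the links proves the theorem. ∎

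In the next statement, the component of $p$ normal to $\mathcal L^j$ is arbitrary. This freedom will force limit curves to be tangent to $\mathcal L^j$.

**Theorem V.2 (No shortcuts).** *Fix $x_0$ and $\varepsilon>0$. Let $p\in\mathbb R^q$ satisfy $p\cdot v\le N_{x_0}(v)$ for all $v\in\mathcal L^j(x_0)$. There are an open neighborhood $U$ of $x_0$ and a constant $C'$ such that w.h.p. every chain in $U$ satisfies*

$$p\cdot(z_K-z_0)\le(1+\varepsilon)\,r\,\mathcal C+C'r\log n .$$

*Proof.* We work well inside a fixed compact neighborhood $\mathcal K$ of $x_0$. The constants $C,C_0,C_1$ below do not depend on $\varepsilon$, $\delta$ or $L$. It suffices to prove the bound for simple chains and small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$.

Call $p\cdot(z_K-z_0)/r-\mathcal C$ the *gain* of a chain. Gains add under concatenation, and a single step gains at most $\|p\|$.

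*Step 1: bad points are rare.* Call $x$ *bad* if some chain in $B_n(x,2L)$ has gain above $\varepsilon L$. Let $x_n\to x_0$ and use the coupling of Lemma IV.1. Almost surely $\Pi_\infty$ is locally finite and has no pair at $\eta_\infty$-distance exactly one. So, outside an event of vanishing probability, badness of $x_n$ produces a chain in $B_\infty(0,3L)$ with

$$\bar p\cdot(\pi z_K-\pi z_0)>\mathcal C+\varepsilon L/2,\qquad\bar p=(p\cdot Y_i(x_0))_{i\le q_j}.$$

Given $\delta>0$, Theorem IV.5(a) supplies $L\ge\max(2,\|p\|/\varepsilon)$ for which this has probability below $\delta$. Hence there is a neighborhood $U$ such that, for large $n$, each $x\in U$ is bad with probability at most $\delta$.

*Step 2: no route meets many bad sites.* Choose a maximal subset of $U$ whose mutual $\rho_n$-distances exceed $L$, and call its elements *sites*. Assign each point of $U$ to a site within distance $L$. By Lemma IV.2(a),(b), there are $O(n)$ sites, and at most $Ck^\omega$ of them lie within distance $kL$ of a given site, for every $k\ge1$.

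Badness events at sites more than $4L$ apart depend on disjoint regions. So any $k$ distinct sites are all bad with probability at most $\delta^{k/C_0}$. We choose $\delta=e^{-C_0/\varepsilon}$.

For a sequence of sites $\xi_0,\dots,\xi_I$, let $b$ be the number of distinct bad sites in it, and put

$$\ell=\sum_{i=1}^I\big(1+\rho_n(\xi_{i-1},\xi_i)/L\big).$$

Expanding over subsets of the sites gives $\mathbb Ee^{b/\varepsilon}\le(1+e^{1/\varepsilon}\delta^{1/C_0})^{I+1}=2^{I+1}$. By the count of sites, there is $C_1$ with

$$\sum_{\xi'}e^{-C_1(1+\rho_n(\xi,\xi')/L)}\le\tfrac14\qquad\text{for every site }\xi.$$

The sum of $e^{b/\varepsilon-C_1\ell}$ over all sequences therefore has mean $O(n)$. By Markov's inequality, w.h.p. every sequence satisfies

$$b\le\varepsilon(C_1\ell+2\log n).\tag{5}$$

*Step 3: cutting a chain.* Take a simple chain in $U$, and let $\Lambda=\sum_k\rho_n(z_{k-1},z_k)$. By Lemma IV.3 we may assume

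$$\Lambda\le K+\mathcal C\le(\beta+1)\mathcal C+2\log n .\tag{6}$$

Put $k_0=0$. Given $k_i<K$, let $\xi_i$ be the site of $z_{k_i}$, and define $k_{i+1}$ as follows.

- If $\xi_i$ is not bad, $k_{i+1}$ is the first $k>k_i$ with $\rho_n(z_{k_i},z_k)>L$.
- If $\xi_i$ is bad, $k_{i+1}$ is the index following the last point of the chain assigned to $\xi_i$.

If the required index does not exist, take $k_{i+1}=K$. This cuts the chain into pieces numbered $0,\dots,I$.

A piece of the first kind lies in $B_n(\xi_i,2L)$, except possibly for its last point. It thus gains at most $\varepsilon L+\|p\|\le2\varepsilon L$. There are at most $\Lambda/L+1$ such pieces.

A piece of the second kind gains at most $\|p\|(2L+1)$. These pieces have distinct sites, so there are exactly $b$ of them.

Finally, $\ell\le3I+\Lambda/L\le4\Lambda/L+3b$. When $\varepsilon C_1\le1/6$, inequality (5) gives $b\le8\varepsilon C_1\Lambda/L+4\varepsilon\log n$. The total gain is therefore at most $C\varepsilon\Lambda+O(\log n)$, and (6) completes the proof. ∎

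**Corollary V.3 (Continuity).** *The norms $N_x$ do not depend on the frame, and they form a continuous field of norms on $\mathcal L^j$.*

*Proof.* Fix $X$ as in Theorem V.1 and write $f(x)=N_x(X(x))$. Apply Theorem V.1 at $x_1$ with tolerance $\varepsilon_1$. Apply Theorem V.2 at $x_2$ with covector $p$ and tolerance $\varepsilon_2$. If $y$ lies in both neighborhoods, both theorems apply to links along a short integral curve from $y$. Letting $n\to\infty$ and then $\tau\to0$ gives

$$p\cdot X(y)\le(1+\varepsilon_2)(f(x_1)+\varepsilon_1).$$

We always choose $p$ to support $N_{x_2}$ at $X(x_2)$.

Taking $x_1=x_2=y$, with different frames in the two theorems, proves frame independence. Taking $x_1=x_0$ and $x_2=y=x$ near $x_0$ proves upper semicontinuity of $f$. Taking $x_2=x_0$ and $x_1=y=x$ proves lower semicontinuity. Pointwise convergence of norms on $\mathbb R^{q_j}$ is locally uniform, so $N$ is jointly continuous. ∎

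## VI. Asymptotic Behavior of Euclidean DPRM\*

### A. Scaling Limit and Optimality Threshold

For an $\mathcal L^j$-path $\gamma$, put $J(\gamma)=\int N_\gamma(\dot\gamma)\,dt$. Among such paths starting at $x_{\rm init}$, define

$$J^*=\inf\{J(\gamma):\gamma\subset\mathcal M_{\rm free},\ \gamma\text{ ends in }\operatorname{cl}\mathcal M_{\rm goal}\},$$

$$J^\circ=\inf\{J(\gamma):\gamma\subset\Omega,\ \gamma\text{ ends in }\mathcal M_{\rm goal}\}.$$

We have $0<J^*\le J^\circ<\infty$, the last inequality by Chow's theorem. The equality $J^*=J^\circ$ plays the role of the weak clearance assumption in [1]. It holds, for example, when some minimizer for $J^*$ lies in $\Omega$.

**Theorem VI.1 (Scaling limit).** *In the setting of Sections II and III, let $(r_n)$ satisfy (R) and lie in phase $(j,\kappa)$. The continuous field of norms $N$ on $\mathcal L^j$ depends only on the system, $F$, $j$ and $\kappa$, and the following hold.*

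*(a) For every $\varepsilon>0$, w.h.p.*

$$J^*-\varepsilon\ \le\ \nu_n^{1/Q_j}\,r_n^{1+q_j/Q_j}\,c_n\ \le\ J^\circ+\varepsilon .$$

*(b) Suppose $J^*=J^\circ$. For every $\varepsilon>0$, w.h.p. the returned trajectory is, after reparametrization, within uniform distance $\varepsilon$ of an $\mathcal L^j$-path attaining $J^*$.*

*(c) If $\kappa=0$, then $J(\gamma)=\int\phi_j(\gamma)\|\dot\gamma\|\,dt$ for a continuous positive function $\phi_j$.*

*Proof.* Part (c) follows from Theorem IV.5(b) and Corollary V.3. The factor multiplying $c_n$ in (a) equals $r/\lambda$.

We can couple the samples with Poisson processes of intensities $(1\pm n^{-1/3})\nu_n$ so that, within $\mathcal M_{\rm free}$, the sample set lies between them w.h.p. We use the smaller process for the upper bound and the larger one for the lower bound.

*Upper bound.* Take a path $\gamma$ that nearly attains $J^\circ$. Approximate its controls in $L^1$, in finitely many local frames, by step functions with nonzero values. Since $\Omega$ and $\mathcal M_{\rm goal}$ are open and $N$ is continuous, we may assume that $\gamma$ is a finite concatenation of integral curves of fields $X$ as in Theorem V.1.

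Cover each of these curves by the neighborhoods of that theorem, with tolerance $\varepsilon'$. Shrink them so that $N_x(X(x))$ varies by at most $\varepsilon'$ on each. Subdivide $\gamma$ accordingly and apply the theorem to the pieces in order, starting from $a_n=x_{\rm init}$.

The concatenated link stays within $o(1)$ of the compact set $\gamma\subset\Omega$. Its edges have diameter $o(1)$, so they are collision-free, and its last sample lies in the goal. Hence w.h.p. $(r/\lambda)c_n\le J(\gamma)+O(\varepsilon')$.

*Lower bound and convergence of paths.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely in the limit.

For each rational $p$ and rational $\varepsilon'>0$, cover the set

$$\{x\in\mathcal M_{\rm free}:p\cdot v\le N_x(v)\text{ for all }v\in\mathcal L^j(x)\}$$

by countably many of the neighborhoods in Theorem V.2. Consider the resulting high-probability events, together with Lemma IV.3, the coupling, and the upper bounds for rational tolerances. By a diagonal argument and the Borel–Cantelli lemma, along a further subsequence each of them almost surely holds eventually. Fix such an outcome.

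Let $x_{\rm init}=z_0,z_1,\dots,z_K$ be the returned path. Let $\gamma_n:[0,1]\to\mathbb R^q$ be the polygon passing through $z_k$ at time $k/K$. Let $\psi_n(t)$ be $r/\lambda$ times the cost accumulated by time $t$, interpolated linearly.

The upper bound keeps $\psi_n(1)$ bounded. By Lemma IV.3, $rK$ is then bounded, so the $\gamma_n$ are uniformly Lipschitz. By the theorems of Arzelà–Ascoli and Helly, any subsequence has a further one on which $\gamma_n\to\gamma$ uniformly and $\psi_n\to\psi$ pointwise, with $\psi$ nondecreasing. The curve $\gamma$ lies in $\mathcal M_{\rm free}$ and joins $x_{\rm init}$ to $\operatorname{cl}\mathcal M_{\rm goal}$.

If $\gamma([t,t'])$ lies in a neighborhood chosen for $(p,\varepsilon')$, Theorem V.2 gives

$$p\cdot(\gamma(t')-\gamma(t))\le(1+\varepsilon')(\psi(t')-\psi(t)).$$

Let $t$ be a point where both $\gamma$ and $\psi$ are differentiable. Then $p\cdot\dot\gamma(t)\le\psi'(t)$ for every rational $p$ in

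$$P_t=\{p\in\mathbb R^q:p\cdot v\le N_{\gamma(t)}(v)\text{ for all }v\in\mathcal L^j(\gamma(t))\}.$$

This convex set has nonempty interior, so its rational points are dense in it. Its support function equals $N_{\gamma(t)}$ on $\mathcal L^j(\gamma(t))$ and $+\infty$ elsewhere. Thus $\gamma$ is an $\mathcal L^j$-path, and

$$J^*\le J(\gamma)\le\int_0^1\psi'\,dt\le\psi(1)=\lim\,(r/\lambda)c_n\le J^\circ .$$

This proves the lower bound in (a). If $J^*=J^\circ$, it also shows that every limit $\gamma$ is a minimizer. The returned trajectory stays within $O(r^{1/s})$ of its polygon, which proves (b). ∎

Define $c^*\le c^\circ$ in the same way as $J^*\le J^\circ$, using $\mathcal L^1$-paths and the true cost $F$. Thus $c^*$ is the optimal cost of the original problem.

**Theorem VI.2 (Optimality threshold).** *In the setting of Sections II and III, let $r_n\to0$. Condition (R) is not required.*

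*(a) If $r_nn^{1/D}\to\infty$ and $c^*=c^\circ$, then $c_n\to c^*$ in probability.*

*(b) If $\liminf r_nn^{1/D}<\infty$ and the unit balls of $F$ are strictly convex, as they are for arc length, then $c_n$ does not converge to $c^*$ in probability.*

*(c) If $r_nn^{1/D}\to0$, then $c_n\to\infty$ in probability.*

*Proof.* (a) Take a trajectory in $\Omega$ that nearly attains $c^\circ$. Place $O(1/r)$ waypoints along it, at arc length spacing at most $r/3$. Use the smaller Poisson process from the previous proof. Since $q<D$, w.h.p. every waypoint has a sample within Euclidean distance $r/3$. Among those samples, choose the nearest for $d$.

The proof of Lemma IV.2(c) applies with $\lambda=\nu^{-1/D}$ and $\sigma_i=\lambda^{w_i}$ for all $i$. On the event that all the chosen samples exist, the sum of their $d$-distances to the waypoints therefore has expectation $O(\nu^{-1/D}/r)=o(1)$. They form a collision-free roadmap path to the goal. Its cost exceeds that of the trajectory by at most twice this sum. Since always $c_n\ge c^*$, the claim follows.

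(b) The returned cost is nonincreasing in the radius. Along a subsequence, $r_n\le r_n':=A\nu_n^{-1/D}$ for some $A$. The radii $r_n'$ satisfy (R) and lie in a phase $(1,\kappa)$ with $\kappa>0$, where the normalizing factor is $\kappa$.

By Theorem IV.5(c), Corollary V.3 and compactness, $N\ge(1+\varepsilon)\kappa F$ over $\mathcal M_{\rm free}$ for some $\varepsilon>0$. Theorem VI.1(a) then gives $c_n\ge(1+\varepsilon/2)c^*$ w.h.p. along the subsequence.

(c) Compare with $r_n'=\max(r_n,\,n^{-1/D}/\log n)$. These radii satisfy (R) and lie in phase $(1,0)$, where the normalizing factor tends to zero. Apply Theorem VI.1(a). ∎

**Corollary VI.3 (The PRM\* radius).** *If $r_n\asymp(\log n/n)^{1/q}$ satisfies (R), then w.h.p.*

$$c_n\asymp\Big(\frac n{\log n}\Big)^{\frac{s-1}{sq}}(\log n)^{-\frac1{s(q-q_{s-1})}} .$$

*Proof.* These radii lie in phase $(s-1,0)$, and $Q_{s-1}=s(q-q_{s-1})$. Substitute in Theorem VI.1(a). ∎

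### B. Discussion

In phase $(j,0)$, a typical useful edge spends cost $\lambda$ to match the coordinates of weight above $j$. A maneuver of that cost can also produce any displacement of size $r\ll\lambda^j$ along $\mathcal L^j$, at negligible extra cost. Progress along $\mathcal L^j$ is thus limited only by the Euclidean neighborhood. This is why the metric used for neighbor search replaces the cost norm, which survives only through the scalar $\phi_j$.

DFMT\* with the same Euclidean neighborhoods returns a path in the same graph. All our lower bounds on $c_n$ therefore apply to it. We do not claim the upper bounds or the convergence of paths for DFMT\*.

## VII. Examples

*The Reeds–Shepp car.* Take $g_1=(\cos\theta,\sin\theta,0)$, $g_2=(0,0,1)$ and $F=\max(|u_1|,R_0|u_2|)$. The resulting distance is the Reeds–Shepp distance with turning radius $R_0$ [17]. Here $q=3$ and $D=4$.

For radii satisfying (R) with $r_n\ll n^{-1/4}$, the returned cost is of order $n^{-1/2}r_n^{-2}$. At the PRM\* radius this is $n^{1/6}(\log n)^{-2/3}$. The local model is the same at every point, so $\phi_1$ is constant. The limit problem therefore minimizes $\int(u_1^2+u_2^2)^{1/2}dt$, and its minimizers do not depend on the turning radius.

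*Trailers.* A differential-drive tractor with one trailer has weights $(1,1,2,3)$. With arc length cost and $r_n=n^{-a}$, and under the respective clearance assumptions, we obtain the following.

| Range of $a$ | Returned cost | Constraints in the limit problem |
|---|---|---|
| $0<a<1/7$ | $c^*+o(1)$ | both axles roll |
| $1/7<a<2/9$ | order $n^{(7a-1)/5}$ | both axles roll |
| $2/9<a<1/4$ | order $n^{2a-1/3}$ | the tractor may slide sideways |

With $k$ trailers hitched at the axle midpoints, and away from singular configurations, $\mathcal L^j$ is obtained by dropping the rolling constraints of the first $j-1$ axles [18]. As the radius shrinks, the limit problem releases the axles one at a time from the front. At the PRM\* radius only the last axle is constrained.

*Infeasible limits.* These occur in every phase with $j\ge2$. Choose a unit vector $v\in\mathcal L^j(x_{\rm init})$ orthogonal to $\mathcal L^1(x_{\rm init})$. Let the goal be the ball of radius $t$ about $x_{\rm init}+2tv$, with $t$ small.

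Following a section of $\mathcal L^j$ through $v$ shows that $J^*=O(t)$. Minimizers thus stay in $\Omega$, and $J^*=J^\circ$. A trajectory of the robot with arc length $\ell$ advances only $O(\ell^2)$ in the direction $v$, so it needs $\ell\ge c\sqrt t$ to reach the goal. Hence no minimizer of $J$ is a trajectory of the robot, although every returned path is one.

## VIII. Conclusions

For regular driftless systems, DPRM\* with Euclidean neighbors needs polynomially many neighbors per sample to keep its cost bounded. With fewer neighbors, down to the PRM\* radius, its cost diverges at a rate set by the growth vector. Under clearance, its paths then approach the solutions of a planning problem for a member of the bracket flag.

Several questions remain. The weights $\phi_j$ are first-passage constants, and we have not computed them. We have not treated singular configurations or radii below (R). It is also open whether DFMT\* has the same limits, since its order of exploration depends on the neighborhoods.

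## Appendix

**Proof of Lemma IV.1 (Local convergence).** By (4), $\sigma_i/r\to0$ when $w_i>j$. Taylor expansion of $E_{x_n}$ gives the first limit, and hence the convergence of $\eta_n$.

Next, $\Psi_n(h)=E_{x_n}(\delta_\lambda\iota_nh)$, where $\iota_n=\operatorname{diag}(\sigma_i/\lambda^{w_i})\to\iota$. Theorem II.1 gives the convergence of $d_n$.

A point of $B_n(x_n,L)$ has exponential coordinates with $|a_i|\le C\min(Lr,(L\lambda)^{w_i})\le C_L\sigma_i$. This proves the compactness assertion.

Finally, $\nu\prod_i\sigma_i=1$ and the frame is orthonormal. The intensity of $\Psi_n^{-1}(\Pi_n)$ therefore tends to one uniformly on compact sets. Poisson processes whose intensities differ by $o(1)$ in $L^1$ can be coupled to agree w.h.p. ∎

**Proof of Lemma IV.2 (Volumes).** (a) If $b\lambda\le t_0$, then (2) bounds the volume by $C(ar)^{q_j}(b\lambda)^{Q_j}$. If $b\lambda>t_0$, the same bound holds, because a Euclidean ball of radius $ar$ meets the bounded set $\mathcal K$ in volume at most $C(ar)^{q_j}$. Now multiply by $\nu$.

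(b) For $w_i\le j$ we have $(L\lambda)^{w_i}\ge L\lambda^j\ge cLr$. For $w_i>j$ we have $(L\lambda)^{w_i}\le Lr$ once $n$ is large. Apply (2).

(c) We use only that $\sigma_i\le C\min(r,\lambda^{w_i})$, that $\sigma_q=\lambda^s$, and that $\nu\prod_i\sigma_i=1$. By (1), the event is empty unless $(t\lambda)^s\le Cr$. In that case $\min(\theta r,(t\lambda)^{w_i})$ is at least $c\sigma_i$ for every $i$, and at least $ct^s\sigma_q$ for $i=q$. By (2), the event forces a region containing at least $ct^s$ points in expectation to be empty.

The bounds in $H$ follow from $\hat d(0,a)\asymp\max_i|a_i|^{1/w_i}$ and the form of $\iota$. ∎

**Proof of Lemma IV.3 (Number of steps).** By Lemma IV.2, the integral of $e^{-\beta d_n(x,\cdot)}$ against the intensity, over $\{y\in\mathcal K:\eta_n(x,y)\le1\}$, is at most $C\beta^{-Q_j}$. The same holds in $H$. Choose $\beta$ so that this is at most $e^{-2}$.

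In $H$, let $Z$ be the sum of $e^{K-\beta\mathcal C}$ over the simple chains starting at $0$, including the trivial one. The Mecke formula gives $\mathbb EZ\le\sum_{K\ge0}e^{-K}<2$, and each term is at most $Z$.

For finite $n$, the corresponding sum over all simple chains in $\mathcal K$ has mean $O(n)$. It is therefore at most $n^2$ w.h.p. ∎

**Proof of Lemma IV.4 (Passage costs).** Let $R(h)$ be the least $t$ for which at least two points $z\in\Pi_\infty$ satisfy $\eta_\infty(h,z)\le\frac14$ and $d_\infty(h,z)\le t$. Define $R'(h)$ in the same way with $\frac18$ in place of $\frac14$. By Lemma IV.2, both have exponential tails, uniformly in $h$.

Take a maximal $\frac18$-separated subset of $(H,\rho_\infty)$. It has $O((1+t)^\omega)$ points in $B_\infty(0,t)$. Every $h$ is within $\frac18$ of one of its points $h'$, and then $R(h)\le R'(h')+\frac18$. A union bound over the subset gives a random variable $W_0$, with all moments finite, such that

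$$1+R(h)\le W_0\log(3+\rho_\infty(0,h))\qquad\text{for all }h.\tag{7}$$

*(a), (b).* Write $\rho=\rho_\infty(g,h)$. Put $K=\lfloor2\eta_\infty(g,h)\rfloor+1$ and $u=((\pi h-\pi g)/K,0)\in H$. Let $h_i=gu^i$ for $i<K$, and let $h_K=h$.

Consecutive $h_i$ are within $\eta_\infty$-distance $\frac12$. Since $d_\infty(0,u)\le C$, the sum of their successive $d_\infty$-distances is at most $C(1+\rho)$. Choose a Poisson point near each $h_i$, as in the definition of $R(h_i)$. These points form a link, so

$$T(g,h)\le C(1+\rho)+2\sum_{i=0}^KR(h_i).$$

Minkowski's inequality gives (a). The $h_i$ lie within distance $C(1+\rho)$ of $g$, so (7) gives (b).

*(c).* By invariance take $g=0$, and write $T=T(0,h)$. By Lemma IV.3, the simple links of cost at most $T+1$ lie in a bounded set. There are finitely many of them, so the infimum is attained. Put

$$M=1+(\beta+1)T+\log Z .$$

An optimal simple link has at most $M$ points, all in $B_\infty(0,M)$. By (a) and $\mathbb EZ\le2$, we have $(\mathbb EM^k)^{1/k}\le C_k(1+\rho)$ for every $k$.

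Deleting a Poisson point off this link leaves $T$ unchanged. Suppose we delete a point $z$ on it, with predecessor $a$ and successor $b$, where possibly $a=0$ or $b=h$. Let $v_0,\dots,v_4$ be equally spaced from $\pi a$ to $\pi b$, and put $y_i=z\cdot(v_i-\pi z,0)$. The spacing is at most $\frac12$. Since $\|v_i-\pi z\|\le1$, we have $\rho_\infty(z,y_i)\le C$.

The definition of $R(y_i)$ provides two nearby Poisson points, so we can choose one different from $z$. Replacing $z$ by these five points gives a link. By the triangle inequality through $z$ and by (7), the cost rises by at most $CW_0\log(3+M)$.

Now (3) and the Cauchy–Schwarz inequality yield

$$\operatorname{Var}T\le C\,\mathbb E\big[MW_0^2\log^2(3+M)\big]\le C\,\mathbb E\big[W_0^2M^{5/4}\big]\le C(1+\rho)^{5/4}.\qquad∎$$
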